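# Smoothed Complexity of Time-Dependent Shortest Paths on Airway Networks: Few Route Changes and Fast Exact Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the fastest route between two airports changes with the departure time. In the worst case this happens $n^{\Omega(\log n)}$ times, even for piecewise linear travel time functions. We show that the picture is very different when each arc is perturbed independently, for example by a small random headwind. The network is arbitrary, and the travel time functions may be non-linear.

For piecewise smooth, strictly FIFO functions of distortion $\Lambda$, we prove a bound on the expected number of route changes that is tight up to a constant factor for every log-concave noise distribution on an interval. For truncated Gaussian headwinds with deviation parameter $\sigma_0$, the bound is $\Lambda\lambda H(h+1)\sqrt{2\ln m}/\sigma_0$. Here $H$ is the length of the departure window, $\lambda$ bounds the rate of change of the ground speed, $h$ is the mean number of arcs on the fastest route, and $m$ is the number of arcs in the network. A bound linear in $m$ holds for all continuous FIFO functions.

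For $\Lambda\le2$ and noise of this Gaussian type, we obtain exact speedup techniques. Their size is governed by a number $K$ that compares the variation of flight times with the noise. After $4K$ backward searches from a target, a query with an $h$-arc answer settles $O(h)$ nodes in expectation. With $O(\sqrt n)$-separators, exact time-dependent hub labels have expected size $O(Kn^{3/2}\log^2n)$. If degrees are also bounded, exact time-dependent Contraction Hierarchies have expected size $O(Kn\log^3n)$.

**Keywords and phrases** time-dependent shortest path problem, smoothed analysis, flight trajectory optimization, contraction hierarchies, hub labeling

## 1 Introduction

The *Horizontal Flight Planning Problem* (HFPP) asks for a fastest route through an airway network at a fixed altitude, given a departure time and a wind prognosis. Blanco et al. [5] model it as a Time-Dependent Shortest Path Problem (TDSPP) whose travel time functions (TTFs) are not piecewise linear.

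They point out that this non-linearity excludes Time-dependent Contraction Hierarchies (TCHs) [2], and they doubt that hub labeling extends to time-dependent costs. Their exact A* algorithm is about twenty times slower than its piecewise linear counterpart, which occasionally returns poor routes. They ask whether the advantages of the two can be combined.

Behind these issues lies a structural question: how many different routes become optimal as the departure time varies? The following work is closest to ours.

- *Worst-case bounds.* Foschini, Hershberger, and Suri [8] show that the fastest route can change $n^{\Theta(\log n)}$ times for piecewise linear TTFs of polynomial size. Gajjar and Radhakrishnan [9] extend the underlying lower bound for parametric shortest paths to planar graphs.
- *Experiments.* Strasser [16] observes that few routes are optimal during a day on road networks. Strasser, Wagner, and Zeitz [17] exploit this with a hierarchy whose shortcuts store paths instead of TTFs. We use their representation.
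- *Smoothed analysis* [15] *for additive costs.* Nikolova et al. [14] bound the expected complexity of randomly perturbed linear parametric shortest path problems. The bound is linear in the number of arcs, see also [1]. In online learning, exponential and Gaussian perturbations are used to stabilize the minimizer of a linear objective [7, 11]. We also borrow the thresholds of the isolation lemma [13], which Beier and Vöcking [4] applied in smoothed analysis. In all these works the cost of a route is a sum. In the TDSPP it is a composition, so perturbing one arc changes the travel times of all later arcs.
- *Oracles.* Kontogiannis and Zaroliagis [12] obtain subquadratic space and sublinear query time for the TDSPP, under assumptions that include a slope bound similar to ours. Their answers are approximate.

We give a smoothed analysis of the TDSPP. An adversary chooses the network and the TTFs, and then each arc receives one independent random number, which stays fixed over time. We prove three kinds of results.

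- *Route changes.* Theorem 3 bounds their expected number for piecewise smooth, strictly FIFO TTFs of bounded distortion. Theorem 5 shows that the bound is tight within a factor of 22 for every log-concave noise density on an interval. For truncated Gaussian noise, the size of the network enters only through a factor $\sqrt{\ln m}$. Theorem 6 gives a bound linear in $m$ for all continuous FIFO functions and all bounded noise densities.
- *Known targets.* Assume distortion at most 2 and a tail condition on the noise. Theorem 8 gives a goal-directed search that is always exact and whose expected search space is within a constant factor of the length of the answer.
- *Hierarchies.* Under the same assumptions, and for graphs with small separators, Theorem 10 gives exact hub labels and exact TCHs for non-linear TTFs. We bound their size and the cost of a hub label query, but not their construction time.

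Section 2 describes the model. Section 3 counts route changes, and Section 4 presents the speedup techniques.

## 2 The Perturbed Horizontal Flight Planning Problem

Let $D=(V,A)$ be a directed graph with $n$ nodes and $m\ge2$ arcs, where parallel arcs are allowed. Each arc $a$ has a *noise* $\xi_a$. The noises are independent, with density $f$ and distribution function $\Phi$, and take values in a compact interval $X$. We write $\xi_{-a}$ for the noises of the arcs other than $a$.

Entering $a$ at time $\tau$ leads to the arrival time $F_a(\tau)=\tau+T(a,\tau,\xi_a)$. Except in Subsection 3.4, we assume the following.

**(T)** The function $T(a,\tau,x)$ is positive and continuous, and it is constant in $\tau$ before and after a bounded interval. It is continuously differentiable unless $\tau$ is one of finitely many *prognosis times*. For constants $c,\lambda>0$,
$$\partial_\tau T>-1,\qquad \partial_xT\ge c,\qquad |\partial_\tau T|\le\lambda\,\partial_xT .$$

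The first inequality is the strict First-In-First-Out (FIFO) property. For additive noise, where $T(a,\tau,x)=T(a,\tau)+x$, we have $c=1$, and $\lambda$ bounds the slopes of the TTFs.

A *route* is a simple path $P$. Its arrival function $F_P$ is the composition of the arrival functions of its arcs. Let $F_{uv}$ be the minimum of $F_P$ over all $u,v$-routes, and let $B$ bound the duration of all fastest routes for all noise values. By strict FIFO, every fastest walk is a route, and every part of a fastest route is fastest for its own departure time.

**(D)** The instance has *distortion* $\Lambda\ge1$. That is, for all noise values, all $u,v$ with $v$ reachable from $u$, and all $\tau<\tau'$,
$$\Lambda^{-1}(\tau'-\tau)\le F_{uv}(\tau')-F_{uv}(\tau)\le\Lambda(\tau'-\tau).$$

Call a route *regular* at $\tau$ if, departing at $\tau$, it enters no arc at a prognosis time. If a $u,v$-route $P$ is regular and fastest at $\tau$, then $F_P$ touches $F_{uv}$ from above at $\tau$. Comparing one-sided difference quotients gives
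$$\Lambda^{-1}\le F_P'(\tau)\le\Lambda. \tag{1}$$

### 2.1 Wind-Dependent Travel Time Functions

In the model of [5], arc $a$ has ground distance $d^G(a)$. Its ground speed $v^G(a,\tau)$ is smooth between prognosis times. We treat the noise as an additional headwind:
$$T(a,\tau,x)=\frac{d^G(a)}{v^G(a,\tau)-x}. \tag{2}$$
Then $\partial_\tau T=-\partial_\tau v^G\cdot\partial_xT$. Hence $\lambda$ is a Lipschitz constant of the ground speed, whatever the arc lengths are. The same quantity controls the error of the super-optimal wind in [5].

Suppose that all perturbed ground speeds are at least $v_{\min}>0$, and that $\lambda T\le v_{\min}/2$ on every arc. Then $|\partial_\tau T|\le\lambda T/v_{\min}\le1/2$, so (T) holds. For $0\le y\le1/2$ we have $e^{-2y}\le1-y$ and $1+y\le e^y$. Multiplying the slopes along a fastest route therefore shows that (D) holds with $\Lambda=\exp(2\lambda B/v_{\min})$.

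### 2.2 Noise Distributions

A *profile* of the noise is a concave function $I:[0,1]\to[0,\infty)$ with $f\le I\circ\Phi$. We use three examples.

- If $f\le\varphi$, then the constant $\varphi$ is a profile.
- If $f$ is log-concave, then $I=f\circ\Phi^{-1}$ is a profile, because its derivative $(f'/f)\circ\Phi^{-1}$ is non-increasing.
- We call the noise *$\sigma$-tame* if $I(p)=(p+1/m)/\sigma$ is a profile.

By *truncated Gaussian noise* we mean a centered normal variable with deviation $\sigma_0$, conditioned to lie in $[-b\sigma_0,b\sigma_0]$, where $b=\sqrt{2\ln m}$. Its density satisfies $f(-b\sigma_0)\le b/(m\sigma_0)$ and $f'\le(b/\sigma_0)f$. Integration shows that it is $(\sigma_0/b)$-tame.

## 3 The Number of Route Changes

Fix nodes $s\ne t$ with $t$ reachable from $s$. Each of two distinct $s,t$-routes contains an arc that the other avoids, and its arrival time is strictly increasing in the noise of that arc. So for each fixed $\tau$, the fastest route $P(\tau)$ is almost surely unique.

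A *tie time* is a departure time with at least two fastest routes. Let $N$ be the number of tie times in $[0,H]$. By continuity, the fastest route can only change at a tie time. The mean number of arcs on the fastest route is
$$h=\frac1H\int_0^H\mathbb E\,|P(\tau)|\,d\tau .$$

### 3.1 Critical Times of a Single Arc

Fix an arc $a$ and the noises $\xi_{-a}$. Let $F^+(\tau,x)$ be the earliest arrival over the $s,t$-routes that use $a$, when $\xi_a=x$. Let $F^-(\tau)$ be the earliest arrival over those that avoid $a$. An empty minimum is $\infty$. Define the *threshold*
$$\theta_a(\tau)=\sup\big(\{\min X\}\cup\{x\in X: F^+(\tau,x)<F^-(\tau)\}\big).$$
Since $F^+$ is strictly increasing in $x$ when it is finite,
$$q_a(\tau):=\Phi(\theta_a(\tau))=\Pr[a\in P(\tau)\mid\xi_{-a}].$$

Call $\tau$ *$a$-critical* if there are fastest routes $P\ni a$ and $Q\not\ni a$ at $\tau$. In that case $\xi_a=\theta_a(\tau)$. If all fastest routes are regular at $\tau$, let
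$$\omega_a(\tau)=\min_{P,Q}\frac{|F_P'(\tau)-F_Q'(\tau)|}{\partial F_P(\tau)/\partial\xi_a}, \tag{3}$$
where the minimum ranges over all such pairs. This is the speed at which the threshold passes $\xi_a$. The following lemma is a formula of Kac–Rice type.

▶ **Lemma 1.** *Almost surely, all fastest routes are regular at all tie times, and $\omega_a>0$ at all $a$-critical times. Moreover, for every interval $J$ and every measurable function $g\ge0$ of $\tau$ and $\xi_{-a}$,*
$$\mathbb E\sum_{\substack{\tau\in J\\ a\text{-critical}}}\frac{g(\tau)}{\omega_a(\tau)}\ \le\ \mathbb E\int_J g(\tau)\,I(q_a(\tau))\,d\tau .$$

**Proof.** Let $P\neq Q$ be $s,t$-routes, and fix all noises except that of one arc in $P\setminus Q$. This determines the finitely many times at which $Q$ is not regular. At each of them, $F_P=F_Q$ has probability zero. Taking the union over all pairs proves the first claim.

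Now fix $\xi_{-a}$ and routes $P\ni a$, $Q\not\ni a$. Consider the points $(\tau,x)$, with $x$ in the interior of $X$, at which both routes are regular and $F_P=F_Q$ for $\xi_a=x$. By monotonicity in $x$ and the implicit function theorem, they form the graph of a $C^1$ function $\theta_{PQ}$ on an open set. The quotient in (3) equals $|\theta_{PQ}'|$. By Sard's theorem, $\xi_a$ is almost surely not a critical value of any $\theta_{PQ}$. This proves the second claim.

Fix an order of the pairs $(P,Q)$. Let $E_{PQ}$ be the set of times $\tau\in J$ for which $\theta_a(\tau)$ is interior to $X$ and the choice $\xi_a=\theta_a(\tau)$ has the following effect: $\tau$ is $a$-critical, all fastest routes are regular, $\omega_a(\tau)>0$, and $(P,Q)$ is the first pair attaining the minimum in (3).

These Borel sets are disjoint. On $E_{PQ}$ we have $\theta_a=\theta_{PQ}$ and $\omega_a=|\theta_{PQ}'|$. By the area formula, the conditional expectation of the sum in the lemma is
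$$\sum_{P,Q}\int_X f(x)\sum_{\substack{\tau\in E_{PQ}\\ \theta_{PQ}(\tau)=x}}\frac{g(\tau)}{|\theta_{PQ}'(\tau)|}\,dx=\sum_{P,Q}\int_{E_{PQ}}g(\tau)f(\theta_a(\tau))\,d\tau .$$
Since $f(\theta_a)\le I(q_a)$, the last claim follows. ◀

### 3.2 The Upper Bound

Two long routes can drift apart quickly, so a single threshold can move much faster than $\lambda$. Counting the critical times of each arc separately would therefore be wasteful. However, a fast crossing requires many arcs, and all of them are critical at the same moment. The next lemma lets these arcs share the cost of the tie.

▶ **Lemma 2.** *Almost surely, every tie time $\tau$ satisfies*
$$\sum_{a:\ \tau\text{ is }a\text{-critical}}\frac1{\omega_a(\tau)}\ \ge\ \frac1{\lambda\Lambda}.$$

**Proof.** Take two fastest routes. Both reach each of their nodes at the earliest possible time, so they visit their common nodes at the same times and in the same order.

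Choose consecutive common nodes $u,v$ between which the routes differ, and exchange only this part. We obtain fastest routes $P=RP'S$ and $Q=RQ'S$, where the $u,v$-routes $P'$ and $Q'$ share no arc. Thus $\tau$ is $a$-critical for every $a\in P'\cup Q'$. By Lemma 1, both routes are regular.

Let $\rho,p,q,\zeta$ be the derivatives of $F_R,F_{P'},F_{Q'},F_S$ at the times when these parts are entered. Then
$$F_P'-F_Q'=\rho\zeta(p-q),$$
and $\rho\le\Lambda$ by (1).

For $a\in P'$, let $\gamma_a$ be the product of the slopes $1+\partial_\tau T$ of the arcs that follow $a$ in $P'$. Define $\gamma_a$ likewise for $a\in Q'$. Write $T_a$ for the TTF of $a$, evaluated at its entering time and its noise. The derivative of the arrival time of the route containing $a$ with respect to $\xi_a$ is $\zeta\gamma_a\,\partial_xT_a$. Hence
$$0<\omega_a\le\frac{\rho\,|p-q|}{\gamma_a\,\partial_xT_a}\qquad\text{for all } a\in P'\cup Q'. \tag{4}$$
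In particular, $p\ne q$.

The products $p$ and $q$ telescope:
$$p-1=\sum_{a\in P'}\gamma_a\,\partial_\tau T_a,\qquad q-1=\sum_{a\in Q'}\gamma_a\,\partial_\tau T_a .$$
Using (T) and then (4), we get
$$|p-q|\le\lambda\sum_{a\in P'\cup Q'}\gamma_a\,\partial_xT_a\le\lambda\rho\,|p-q|\sum_{a\in P'\cup Q'}\frac1{\omega_a}.$$
Dividing by $\lambda\rho|p-q|$ completes the proof. ◀

We can now prove the main result of this section.

▶ **Theorem 3.** *Assume (T) and (D), and let $I$ be a profile of the noise. Then*
$$\mathbb E N\ \le\ \Lambda\lambda H\cdot m\,I(h/m).$$

**Proof.** Sum Lemma 2 over all tie times, and apply Lemma 1 with $g=1$. This gives
$$\mathbb EN\le\lambda\Lambda\sum_{a\in A}\mathbb E\int_0^HI(q_a(\tau))\,d\tau .$$
The average of $q_a(\tau)$ over arcs, departure times, and noise is $h/m$. Jensen's inequality yields the claim. ◀

▶ **Corollary 4.** *Assume (T) and (D). If $f\le\varphi$, then $\mathbb EN\le\Lambda\lambda H\varphi m$. For $\sigma$-tame noise, $\mathbb EN\le\Lambda\lambda H(h+1)/\sigma$. In particular, for the TTFs (2) under the conditions of Subsection 2.1 and truncated Gaussian headwinds,*
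$$\mathbb EN\le e^{2\lambda B/v_{\min}}\cdot\frac{\lambda H}{\sigma_0}\,(h+1)\sqrt{2\ln m}.$$

### 3.3 A Matching Lower Bound

The dependence of Theorem 3 on each of its parameters, including the shape of the noise distribution, is the right one.

▶ **Theorem 5.** *Let $f$ be log-concave and $I=f\circ\Phi^{-1}$. Let $\lambda,H>0$ and $\Lambda>1$. Let $h\ge2$ be an integer, let $k\ge2$ be even, and put $m=(h-1)k+1$. There is an instance with $m$ arcs that satisfies (T) and (D), in which all $s,t$-routes have $h$ arcs and*
$$\mathbb EN\ge\tfrac1{22}\,\Lambda\lambda H\cdot m\,I(h/m).$$

**Proof.** The network consists of one arc followed by $h-1$ bundles of $k$ parallel arcs. Choose $1<\Lambda_0<\Lambda$. The first arc has the TTF $C+(\Lambda_0-1)(\bar\tau+x/\lambda)$, where $C$ is large and $\bar\tau$ is the point of $[0,H]$ closest to $\tau$.

Let $0<\varepsilon\le1$. Let $z(\tau)$ zigzag between $-\varepsilon$ and $\varepsilon$ with slopes $\pm\lambda$ on a sufficiently long interval, and let it be constant before and after. In every bundle, half of the arcs have the TTF $1+\eta(x+z(\tau))$, and the others have $1+\eta(x-z(\tau))$.

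For small $\eta>0$, conditions (T) and (D) hold. As $\tau$ runs through $[0,H]$, the entering time of each bundle runs through an interval of length at least $\ell=\Lambda_0(1-\eta\lambda)^hH$.

Let $M^+$ and $M^-$ be the smallest noises in the two halves of a bundle. They are independent, with density $g=\frac k2f\cdot(1-\Phi)^{k/2-1}$. A tie occurs whenever $2z=M^--M^+$ at the entering time. If $|M^--M^+|<2\varepsilon$, this happens at least $\lambda\ell/(2\varepsilon)-2$ times. As $\varepsilon\to0$, this event has probability $(4+o(1))\,\varepsilon\int g^2$.

The tie times of a bundle do not depend on the noises in later bundles. Hence different bundles almost surely have different tie times, and
$$\mathbb EN\ge(2-o(1))\,\lambda\ell\,(h-1)\int g^2 .$$

For $p\le1/k$, concavity gives $I(p)\ge kp\,I(1/k)$, and we have $(1-p)^{k-2}\ge1/e$. Therefore
$$\int g^2=\frac{k^2}4\int_0^1I(p)(1-p)^{k-2}\,dp\ge\frac{k\,I(1/k)}{8e}.$$
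Since $I(p)/p$ is non-increasing and $h/m\ge1/k$, we also have
$$m\,I(h/m)\le hk\,I(1/k)\le2(h-1)k\,I(1/k).$$
Together these give $\mathbb EN\ge(1-o(1))\,\lambda\ell\,m\,I(h/m)/(8e)$. Finally, $8e<22$, and $\ell$ can be made arbitrarily close to $\Lambda H$. ◀

### 3.4 Arbitrary Continuous FIFO Functions

Without (D), a small delay can be amplified exponentially along a route. A bound linear in $m$ survives nevertheless, even for all destinations together. The reason is that each comparison can be made at the node where the competing routes meet. In this subsection we assume neither (T) nor (D).

▶ **Theorem 6.** *Let the TTFs be positive and continuous, with non-decreasing arrival functions. Assume $f\le\varphi$ and $T(a,\tau,x')-T(a,\tau,x)\ge c(x'-x)$ for $x'\ge x$. Then $[0,H]$ can be divided into an expected number of at most*
$$1+\varphi m(H+B)/c$$
*intervals, on each of which a single tree contains fastest routes from $s$ to all reachable nodes.*

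**Proof.** Let $a=(u,v)$ be the last arc of some $s,v$-route. Let $\alpha(\tau)$ be the earliest arrival at $u$ in $D-v$, and let $\beta(\tau)$ be the earliest arrival at $v$ in $D-a$. Both functions are non-decreasing and independent of $\xi_a$.

Given $\xi_{-a}$, the variable $Y(\tau)=F_a(\alpha(\tau))$ has density at most $\varphi/c$. So for fixed $\tau$, almost surely $Y(\tau)\neq\beta(\tau)$. Hence all fastest routes to $v$ end with the same arc, the *parent* of $v$. The parents form a tree of fastest routes.

Suppose that $a$ is the parent at $\tau'$ but not at $\tau<\tau'$. Then
$$\beta(\tau)\le Y(\tau)\le Y(\tau')\le\min\{\beta(\tau'),H+B\}.$$
With $\bar\beta=\min\{\beta,H+B\}$, this has conditional probability at most $(\varphi/c)(\bar\beta(\tau')-\bar\beta(\tau))$. These bounds telescope. Along any fixed finite grid in $[0,H]$, the tree therefore changes at most $\varphi m(H+B)/c$ times in expectation.

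Refining the grid cannot decrease the number of changes. By monotone convergence, the same bound holds for the number of changes along the union of all dyadic grids. By continuity, a tree that is optimal on a dense subset of an interval is optimal on its closure. ◀

Suppose in addition that the TTFs are piecewise linear, with $b$ breakpoints in total. Each breakpoint of an arc $(u,v)$ is hit by $F_{su}$ on at most one interval of departure times. So $F_{st}$ has at most $1+2b+\varphi m(H+B)/c$ linear pieces on $[0,H]$ in expectation. This contrasts with the worst case $n^{\Theta(\log n)}$ of [8].

## 4 Exact Speedup Techniques

In this section we assume (T) and (D) with $\Lambda\le2$, that the noise is $\sigma$-tame, and that $D$ is strongly connected. Queries depart in $[0,H]$. Put
$$H'=H+2B,\qquad K=1+\left\lceil\frac{(\Lambda-1)H'}{c\sigma}\right\rceil .$$
The numerator bounds the total variation of a flight time over $[0,H']$. The denominator is the scale of the noise in units of time.

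We compute with real numbers and assume that $F_a$ and $F_a^{-1}$ can be evaluated. Preprocessing has access to the perturbed TTFs. All answers are exact for every outcome of the noise, while expected query costs refer to a query chosen independently of it. We write $L_{vt}=F_{vt}^{-1}$ for the latest departure from $v$ that meets a given deadline at $t$.

### 4.1 Goal-Directed Search for a Known Target

We first show that few arcs come close to being optimal. Fix a query $(s,t,\tau)$ and let $z=F_{st}(\tau)$. An arc $a=(u,v)$ is *near* if some $s,v$-route that ends with $a$ arrives no later than $L_{vt}(z)+c\sigma$.

▶ **Lemma 7.** *For every arc $a$, we have $\Pr[a\text{ is near}\mid\xi_{-a}]\le e\,(q_a(\tau)+1/m)$.*

**Proof.** Let $a$ be near, and replace $\xi_a$ by any $x\in X$ with $x<\xi_a-\sigma$. Now $v$ is reached before $L_{vt}(z)$. No arc has become slower, so $t$ is reached before $z\le F^-(\tau)$. Thus $F^+(\tau,x)<F^-(\tau)$.

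It follows that $\xi_a\le\theta_a(\tau)+\sigma$. This also holds if no such $x$ exists, because $\theta_a\ge\min X$. By tameness, $\ln(\Phi+1/m)$ has slope at most $1/\sigma$. Therefore $\Phi(\theta_a+\sigma)\le e\,(\Phi(\theta_a)+1/m)$. ◀

It thus suffices to know the latest departure times up to an error of $c\sigma$. As in [5], we use that the targets are airports and are known in advance.

▶ **Theorem 8.** *Under the assumptions of this section, $4K$ backward Dijkstra runs from a target $t$ yield a table of $4Kn$ numbers with the following property. Every query $(s,t,\tau)$ is answered exactly by one binary search and one pruned Dijkstra run. The expected number of settled nodes is at most*
$$1+e\,\big(\mathbb E|P(\tau)|+1\big).$$

**Proof.** Let $\Delta=H'/(4K)$. Store $L_{vt}(j\Delta)$ for all nodes $v$ and $j=1,\dots,4K$.

Given a query, find the smallest $j$ with $L_{st}(j\Delta)\ge\tau$, and let $g=L_{st}(j\Delta)-\tau$. Run the time-dependent Dijkstra algorithm from $s$ with the exact TTFs. Discard every label at a node $v$ that exceeds
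$$b(v)=L_{vt}(j\Delta)-g/\Lambda^2 .$$

Put $y=j\Delta-z\in[0,\Delta]$. By (D), both $g$ and $L_{vt}(j\Delta)-L_{vt}(z)$ lie in $[y/\Lambda,\Lambda y]$. Hence
$$0\le b(v)-L_{vt}(z)\le(\Lambda-\Lambda^{-3})\Delta\le4(\Lambda-1)\Delta\le c\sigma .$$

A fastest route reaches each of its nodes $v$ at time $L_{vt}(z)$. By the left inequality it is not pruned, so the answer is exact. By the right inequality, each settled node other than $s$ receives its label through a near arc. Summing Lemma 7 over all arcs gives the bound. ◀

### 4.2 Contraction Hierarchies and Hub Labels

We now allow arbitrary targets. Ignoring directions, assume that $D$ has *$O(\sqrt n)$-separators*: every connected induced subgraph with $\nu$ nodes has a non-empty set of $O(\sqrt\nu)$ nodes whose removal leaves components with at most $2\nu/3$ nodes.

Recursive separation produces a tree of *cells* of depth $O(\log n)$, as in [3, 10]. We rank the nodes of shallower separators above those of deeper ones. Nodes of equal depth are ranked uniformly at random, independently of the noise.

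The *hubs* of a node are the separator nodes of the cells that contain it, and there are $O(\sqrt n)$ of them. A route can only leave a cell through a shallower separator. So the highest node of a route is a hub of all its nodes.

The *marker* of a route is its highest interior node, or its arc if it has only one. The marker of a triple $(u,w,\tau)$ is the highest interior node of any fastest $u,w$-route at $\tau$. If there is no such node, it is a fastest arc. The *marker table* of $(u,w)$ lists the marker as a piecewise constant function on $[0,H']$. We will see that markers change rarely, even when the routes are long.

Fix $s$ and an arc $a=(u,v)$. Let $Z_a(\tau)=1$ if, on some fastest $s,u$-route in $D-a$, all nodes other than $s$ rank below $v$. Otherwise let $Z_a(\tau)=0$. Note that $Z_a$ does not depend on $\xi_a$.

Suppose that $P(\tau)$ is unique and contains $a$. Its part before $a$ is then the unique fastest $s,u$-route. So $Z_a=1$ means that $v$ outranks all nodes between $s$ and $v$ on $P(\tau)$. For the $i$-th node of a given depth after $s$, this has probability at most $1/i$ over the ranking. Summing over $i$ and over the depths gives
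$$\sum_{a\in A}\mathbb E\big[Z_a(\tau)\,(q_a(\tau)+1/m)\big]=O(\log^2n). \tag{5}$$

▶ **Lemma 9.** *The marker table of any pair $s\ne t$ has expected size $O(K\log^2n)$.*

**Proof.** By continuity, the marker is locally constant at $\tau$ unless two fastest routes have different markers. Consider two such routes.

If they have interior nodes, the highest of these lies on only one of the routes. Let $a$ be the arc of that route which enters it. If both routes are single arcs, let $a$ be one of them. In either case $\tau$ is $a$-critical and $Z_a(\tau)=1$.

By (1), the numerator in (3) is at most $\Lambda-\Lambda^{-1}$, and the denominator is at least $c/\Lambda$. So $\omega_a\le3(\Lambda-1)/c$. Fix the ranking, apply Lemma 1 with $g=Z_a$, and then average over the ranking. The expected number of times at which the marker is not locally constant is at most
$$\frac{3(\Lambda-1)}{c\sigma}\int_0^{H'}\sum_{a\in A}\mathbb E\big[Z_a\,(q_a+1/m)\big]\,d\tau .$$
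By (5), this is $O(K\log^2n)$. ◀

Markers allow us to evaluate a route without storing a composed TTF, which is the idea of [17]. Call $(u,w,\tau)$ *closed* if its marker is an arc or ranks below at least one of $u$ and $w$. In that case, one of $u,w$ is a hub of the other.

If the marker is a node $v$, then $(u,v,\tau)$ and $(v,w,F_{uv}(\tau))$ are closed as well. Indeed, their fastest routes concatenate to fastest $u,w$-routes, so their interior nodes rank below $v$. Processing these two triples recursively, in this order, *unpacks* a fastest route and computes its exact arrival time. This takes $O(h_{\max})$ table look-ups and TTF evaluations, where $h_{\max}$ bounds the number of arcs on fastest routes for all noise values.

The *shortcuts* of the TCH are the pairs $(u,w)$ whose marker is, at some time, an arc or a node ranked below both $u$ and $w$. Unpacking a shortcut at such a time only involves other shortcuts.

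▶ **Theorem 10.** *Under the assumptions of this section, let $D$ have $O(\sqrt n)$-separators.*

1. *If $D$ has bounded degree, the marker tables of all shortcuts have expected total size $O(Kn\log^3n)$.*
2. *There are hub labels of expected total size $O(Kn^{3/2}\log^2n)$ from which every query $(s,t,\tau)$ is answered exactly. The expected number of table look-ups and TTF evaluations is $O(\sqrt n+h_{\max}\log^2n)$.*

**Proof.** 1. By Lemma 9, it suffices to find a fixed set of $O(n\log n)$ pairs that contains all shortcuts. This is the usual count for nested dissection.

Let the lower endpoint of a shortcut lie in the separator of a cell $C$. The higher endpoint $w$ either lies in the same separator, or it is adjacent to $C$ and lies in the separator of a larger cell $C'$. The first case gives $O(|C|)$ pairs per cell.

In the second case, $C$ contains one of the $O(1)$ neighbors of $w$. The cells inside $C'$ that contain a given neighbor shrink geometrically, so $w$ has $O(\sqrt{|C'|})$ possible partners. This gives $O(|C'|)$ pairs per cell. The sizes of all cells sum to $O(n\log n)$.

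2. Consider the $O(n^{3/2})$ ordered pairs $(u,w)$ in which one node is a hub of the other. For each of them, store the marker table and the fastest flight times at the multiples of $\Delta=H'/(24K)$. Lemma 9 gives the size bound.

Let $\tilde F_{uw}(\tau)$ be $\tau$ plus the stored flight time at the last grid point not after $\tau$. By (D), it differs from $F_{uw}(\tau)$ by at most $\varepsilon=(\Lambda-1)\Delta\le c\sigma/24$.

Given a query, compute $\tilde z_w=\tilde F_{wt}(\tilde F_{sw}(\tau))$ for all common hubs $w$ of $s$ and $t$. This value differs from $z_w=F_{wt}(F_{sw}(\tau))$ by at most $3\varepsilon$. Call $w$ a *candidate* if both of the following hold:

- $\tilde z_w\le\min_{w'}\tilde z_{w'}+6\varepsilon$;
- $w=s$, or $w$ is the highest node of all fastest $s,w$-routes.

The second condition can be read from the marker. For each candidate, unpack $(s,w,\tau)$. Then unpack $(w,t,F_{sw}(\tau))$ if it is closed. Parts with equal endpoints are skipped. Return the best complete result.

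To see that this is exact, let $w^*$ be the highest node on any fastest $s,t$-route. It is a common hub, it satisfies the second condition, and both of its parts are closed or trivial. It also satisfies the first condition, because $z_{w^*}=z\le z_w$ for all $w$.

It remains to count the candidates. Each of them has $z_w\le z+12\varepsilon$, and so
$$F_{sw}(\tau)=L_{wt}(z_w)\le L_{wt}(z)+24\varepsilon\le L_{wt}(z)+c\sigma .$$
If $w\ne s$, the last arc $a$ of a fastest $s,w$-route is therefore near, and it has $Z_a(\tau)=1$. By Lemma 7 and (5), there are $O(\log^2n)$ candidates in expectation. Each costs $O(h_{\max})$ operations. ◀

## 5 Conclusion

The superpolynomial complexity of time-dependent shortest paths does not survive independent noise of inverse polynomial size, as long as the time horizon is polynomial. For piecewise smooth, strictly FIFO TTFs of given distortion and log-concave noise, we determined the worst expected number of route changes up to a constant factor. For truncated Gaussian noise, this number is governed by the number of arcs on a route, which is small in airway networks.

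The same thresholds lead to exact algorithms for non-linear TTFs when the distortion is at most 2 and the noise is tame. Approximate tables guide the search, and for a known target the exact TTFs are evaluated only at the arcs leaving $O(h)$ nodes in expectation. In this model, the advantages of the exact and the approximate method of [5] can thus be combined.

Several questions remain open. Our bounds require independent noise on the arcs, and we do not know whether a spatially smooth random wind field suffices. The marker tables of Theorem 10 contain exact switching times, and we have not bounded the cost of computing them. Finally, we have not tested the algorithms on real instances.
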